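\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\epsilon}{\varepsilon}

\title[Maximal incompatibility of many measurements]{Maximal incompatibility of many measurements\\ with a bounded number of outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much white noise is needed to make any $g$ quantum measurements compatible, when $g$ is large and the numbers of outcomes $k_1,\ldots,k_g\geq 2$ stay bounded. Without restriction on the dimension, the minimal compatibility degree is asymptotically $\sqrt{2/(k_1+\cdots+k_g)}$. This extends the value $1/\sqrt g$ known for dichotomic measurements. More generally, if each measurement has its own small visibility $t_x$, the threshold is asymptotically the ellipsoid $\sum_x k_xt_x^2=2$. Compatibility below the threshold follows from a fourth-moment inequality for incompatibility witnesses. Incompatibility above it is obtained from a new model of random projective measurements. For a fixed accuracy and a fixed bound on the number of outcomes, their dimension is polynomial in $g$.
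\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}
Several quantum measurements are compatible if their statistics can all be recovered from one joint measurement. Incompatible measurements are needed to observe Bell nonlocality or steering, and enough noise makes any finite family compatible \cite{HMZ16,GHK23}. How much noise is enough in the worst case is thus a basic question. For white noise, the answer is recorded by the \emph{minimal compatibility degree} $\tau(d,g,(k_1,\ldots,k_g))$. This is the largest visibility at which all families of $g$ measurements on $\C^d$, with $k_1,\ldots,k_g$ outcomes, are compatible.

For dichotomic measurements, it equals $1/\sqrt g$ once $d$ is large, and anticommuting observables are extremal \cite{BN18,PSS18}. For more outcomes, it is an inclusion constant of a free spectrahedron called the matrix jewel \cite{BN20}. Its computation is difficult already for two measurements \cite{DFK19,BEKMN25}. Designolle and Farkas recently proposed higher-order unbiased measurements as the analogue of anticommuting observables, and constructed triples of them \cite{DF26}.

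Our starting point is the work of Bluhm, Lancien and Nechita \cite{BLN25}. They showed that, in several regimes, Haar-random measurements are maximally incompatible up to constant or logarithmic factors. They also pointed out that the benchmark itself is poorly understood beyond two outcomes. For $g\to\infty$ measurements with $k$ outcomes, the bounds we are aware of place $\sqrt g\,\inf_d\tau(d,g,(k,\ldots,k))$ asymptotically between
\begin{equation}\label{eq:window}
\frac1{\sqrt{k-1}}\qquad\text{and}\qquad\min\left(1,\frac2{\sqrt{k-1}}\right),
\end{equation}
see Section~\ref{sec:comparison}. We show that the limit exists and equals $\sqrt{2/k}$. For every $k\geq3$, this lies strictly between the two values in Eq.~\eqref{eq:window}. Both a new compatibility criterion and a new family of measurements are therefore needed.

\subsection{Main results}

To leading order, the minimal compatibility degree depends only on the total number of outcomes.

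\begin{theorem}\label{th:degree}
For all $k\geq2$ and $0<\epsilon<1$, there exist $g_0,K<\infty$ such that, for all $g\geq g_0$, all $2\leq k_1,\ldots,k_g\leq k$ and all $d\geq g^K$,
\[
\sqrt{\frac{2-\epsilon}{k_1+\cdots+k_g}}\;\leq\;\tau(d,g,(k_1,\ldots,k_g))\;\leq\;\sqrt{\frac{2+\epsilon}{k_1+\cdots+k_g}}.
\]
The lower bound holds in every dimension. In particular, for each fixed $k\geq2$,
\[
\lim_{g\to\infty}\sqrt g\;\inf_d\tau(d,g,(k,\ldots,k))=\sqrt{\frac2k}.
\]
\end{theorem}

We in fact allow the $x$-th measurement to have its own visibility $t_x$. For dichotomic measurements, the visibilities that guarantee compatibility in all dimensions are those with $\sum_xt_x^2\leq1$ \cite{BN18}. The next theorem is the asymptotic version of this criterion for more outcomes.

\begin{theorem}\label{th:region}
For all $k\geq2$ and $0<\epsilon<1$, there exist $\theta>0$ and $K<\infty$ with the following property. Let $2\leq k_x\leq k$ and $0\leq t_x\leq\theta$ for all $x\in[g]$.
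\begin{enumerate}
\item If $\sum_xk_xt_x^2\leq2-\epsilon$, then any $g$ measurements with $k_1,\ldots,k_g$ outcomes, in any finite dimension, are compatible at visibilities $t_1,\ldots,t_g$.
\item If $\sum_xk_xt_x^2\geq2+\epsilon$, then in every dimension $d\geq g^K$ there exist $g$ projective measurements with $k_1,\ldots,k_g$ outcomes which are incompatible at visibilities $t_1,\ldots,t_g$.
\end{enumerate}
\end{theorem}

The two parts follow from Theorems~\ref{th:compatible} and~\ref{th:incompatible}. Theorem~\ref{th:degree} is the special case $t_x^2=(2\pm\epsilon)/(k_1+\cdots+k_g)$, for which $t_x\leq\theta$ when $g$ is large.

Let us describe informally where the constant $2$ comes from. For part (1), we test an arbitrary incompatibility witness against a polynomial of degree two in the outcomes. The resulting fourth moment is a sum over three pairings. Each of the two non-crossing pairings reproduces the square of the value of the witness. The crossing pairing is bounded below because the effects are positive.

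For part (2), think of a measurement which first selects a pair of outcomes, and then chooses between them with one of a family of anticommuting observables. A prescribed outcome belongs to the selected pair with probability $2/k$. If the selectors of the different measurements commuted, they could all be read at once, and nothing would be gained over two outcomes. If they were in generic position, they would destroy the anticommutation. We construct operators for which the required commutation relations hold exactly on the support of the witness, although the selected pairs remain unpredictable.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} contains definitions and standard tools. In Section~\ref{sec:compatible}, we prove compatibility below the threshold. In Section~\ref{sec:unitaries}, we construct an auxiliary family of unitaries. We use it in Section~\ref{sec:incompatible} to define our random measurements and prove their incompatibility. Open questions are collected in Section~\ref{sec:outlook}.

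\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$. The Schatten $p$-norm of a matrix is $\|\cdot\|_p$, and $\lambda_{\max}$ is the largest eigenvalue of a Hermitian matrix. Given $k_1,\ldots,k_g$, we set $\mathcal F=[k_1]\times\cdots\times[k_g]$ and view its elements as functions $x\mapsto f(x)$. Given also $\bt=(t_1,\ldots,t_g)\in[0,1]^g$, we set
\[
v_x=k_xt_x^2\qquad\text{and}\qquad v=\sum_{x\in[g]}v_x.
\]

\subsection{Measurement incompatibility}
A measurement, or POVM, on $\C^d$ is a tuple of positive semidefinite matrices with sum $I$. It is projective if these matrices are projections. Let $E=(E_{i|x})_{i\in[k_x],x\in[g]}$ be a family of $g$ POVMs. It is \emph{compatible} if there is a POVM $(J_f)_{f\in\mathcal F}$ such that $E_{i|x}=\sum_{f:f(x)=i}J_f$ for all $i$ and $x$. Its noisy version at visibilities $\bt$ is
\[
E^{(\bt)}_{i|x}=t_xE_{i|x}+(1-t_x)\frac I{k_x}.
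\]

\begin{definition}
The \emph{compatibility degree} $\tau(E)$ is the largest $t\in[0,1]$ for which $E^{(t,\ldots,t)}$ is compatible. The \emph{minimal compatibility degree} $\tau(d,g,(k_1,\ldots,k_g))$ is the minimum of $\tau(E)$ over all such families $E$ on $\C^d$.
\end{definition}

By convexity, $E^{(t,\ldots,t)}$ is compatible for all $0\leq t\leq\tau(E)$.

\subsection{Incompatibility witnesses}
We use the following form of the usual duality between joint measurements and witnesses, see e.g.~\cite{BN20}.

\begin{lemma}\label{lem:witness}
The family $E^{(\bt)}$ is incompatible if and only if there exist Hermitian matrices $\rho$ and $W_{i|x}$ such that
\begin{equation}\label{eq:witness}
\sum_iW_{i|x}=0\quad\forall x,\qquad\sum_xW_{f(x)|x}\leq\rho\quad\forall f\in\mathcal F,\qquad\sum_xt_x\sum_i\Tr(W_{i|x}E_{i|x})>\Tr\rho.
\end{equation}
\end{lemma}

\begin{proof}
Consider the real vector space of Hermitian tuples $(Z,(Z_{i|x}))$ with $\sum_iZ_{i|x}=0$ for all $x$. Let $\mathcal C$ be the convex cone of tuples of the form
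\[
Z=\sum_fJ_f,\qquad Z_{i|x}=\sum_{f:f(x)=i}J_f-\frac Z{k_x},\qquad J_f\geq0.
\]
It is closed because $0\leq J_f\leq Z$. The family $E^{(\bt)}$ is compatible exactly when $\mathcal C$ contains the point $Z=I$, $Z_{i|x}=t_x(E_{i|x}-I/k_x)$. Every linear functional on our space can be written as $\Tr(\rho Z)-\sum_{x,i}\Tr(W_{i|x}Z_{i|x})$ with $\sum_iW_{i|x}=0$. The second condition in Eq.~\eqref{eq:witness} says that it is nonnegative on $\mathcal C$, and the third that it is negative at the given point. We conclude by the separation theorem.
\end{proof}

\subsection{Concentration of measure}
Let $U_1,\ldots,U_g$ be independent Haar-distributed unitaries on $\C^D$. Let $\Phi$ be a real function of them which is $L$-Lipschitz for the distance $(\sum_x\|U_x-U_x'\|_2^2)^{1/2}$. Then, by \cite[Corollary 17]{MM13},
\begin{equation}\label{eq:concentration}
\P(\Phi>\E\Phi+r)\leq\exp\left(-c_0Dr^2/L^2\right)\qquad\forall r>0,
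\end{equation}
where $c_0>0$ is an absolute constant. We also use that, for $0<\alpha<1$, the unit sphere of $\C^D$ has an $\alpha$-net with at most $(3/\alpha)^{2D}$ elements \cite[Corollary 4.2.13]{Ver18}.

\section{Compatibility below the threshold}\label{sec:compatible}

This section is devoted to the following quantitative form of part (1) of Theorem~\ref{th:region}.

\begin{theorem}\label{th:compatible}
For every $k\geq2$, there exists $c(k)<\infty$ such that the following holds. Let $0<\theta\leq1/2$, and let $2\leq k_x\leq k$ and $0\leq t_x\leq\theta$ for all $x\in[g]$. If $E$ is a family of POVMs on $\C^d$ with $k_1,\ldots,k_g$ outcomes and $E^{(\bt)}$ is incompatible, then
\[
\sum_{x\in[g]}k_xt_x^2\geq2-\frac{c(k)}{\sqrt{\log(1/\theta)}}.
\]
\end{theorem}

Throughout the section, we fix such $E$ and $\bt$, and we may assume that $v\leq2$. We set
\[
s=\sum_xt_x^2\leq1\qquad\text{and}\qquad\eta=\frac1{\sqrt{\log(1/\theta)}}.
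\]
The constants in $O(\cdot)$ depend only on $k$. Fourth moments are a classical way to obtain sharp constants in noncommutative Khintchine inequalities \cite{HM07}. Two additional difficulties arise here. The matrix $\rho$ need not be a multiple of the identity, and the constraint in Eq.~\eqref{eq:witness} is one-sided. We deal with the first by passing to an eigenvector, and with the second by a Lindeberg-type truncation.

\subsection{General facts: normalizing the witness}

Take $\rho$ and $W$ as in Lemma~\ref{lem:witness}. Averaging over $f$ shows that $\rho\geq0$. After adding a small multiple of $I$, we may assume that $\rho$ is invertible. Set $B_{i|x}=\rho^{-1/2}W_{i|x}\rho^{-1/2}$. The map
\[
S\longmapsto\sum_xt_x\sum_iB_{i|x}SE_{i|x}
\]
is self-adjoint for the Hilbert--Schmidt inner product on $d\times d$ matrices. Testing it on $\rho^{1/2}$ shows that it has an eigenvalue $\mu>1$. We replace $B$ by $B/\mu$ and let $S$ be a corresponding eigenvector. Thus
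\begin{equation}\label{eq:normalized}
\sum_iB_{i|x}=0,\qquad\sum_xB_{f(x)|x}\leq I,\qquad\sum_xt_x\sum_iB_{i|x}SE_{i|x}=S.
\end{equation}
We scale $S$ so that $\sigma=SS^*$ satisfies $\|\sigma\|_2=\|S^*S\|_2=1$.

From now on, $f$ is uniformly distributed on $\mathcal F$. For matrix-valued functions of $f$, we write
\[
\langle Y,Z\rangle=\E\Tr(Y^*Z)\qquad\text{and}\qquad\|Y\|^2=\langle Y,Y\rangle.
\]
Define the Hermitian random matrices
\[
B_x=B_{f(x)|x},\qquad A_x=k_xE_{f(x)|x}-I,\qquad T_x=t_xSA_xS^*,\qquad X=\sum_xB_x,\qquad T=\sum_xT_x.
\]
The matrices $B_x,A_x,T_x$ are centered and depend only on $f(x)$. We will repeatedly use that a product of such factors has zero expectation if some index occurs in it exactly once. By Eq.~\eqref{eq:normalized},
\begin{equation}\label{eq:eigen}
X\leq I\qquad\text{and}\qquad\sum_x\E[B_xT_x]=\sigma.
\end{equation}

For a deterministic Hermitian matrix $Z$, we have $\E\Tr(ZA_xZA_x)=k_x\sum_i\Tr(ZE_{i|x}ZE_{i|x})-\|Z\|_2^2$. Since $0\leq E_{i|x}\leq I$, the sum over $i$ lies between $0$ and $\|Z\|_2^2$. Hence
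\begin{equation}\label{eq:crossing}
-\|Z\|_2^2\leq\E\Tr(ZA_xZA_x)\leq(k_x-1)\|Z\|_2^2.
\end{equation}
The upper bound, applied to $Z=S^*S$, gives
\begin{equation}\label{eq:T}
\|T\|^2=\sum_x\|T_x\|^2\leq v-s.
\end{equation}

Next, $-B_{i|x}/(k-1)=\sum_{j\neq i}B_{j|x}/(k-1)$ is a convex combination of the $B_{j|x}$ and of their barycenter $0$. The second relation in Eq.~\eqref{eq:normalized} therefore implies $-X\leq(k-1)I$. Taking the expectation of $(I-X)((k-1)I+X)\geq0$, we get $\sum_x\E B_x^2=\E X^2\leq(k-1)I$. So the deterministic matrices $N_x=\sum_iB_{i|x}^2$ satisfy
\begin{equation}\label{eq:N}
B_x^2\leq N_x\qquad\text{and}\qquad\sum_xN_x\leq k^2I.
\end{equation}

The smallness of the visibilities enters through the next lemma.

\begin{lemma}\label{lem:spread}
If $R_x\geq0$ are deterministic matrices with $\sum_xR_x\leq rI$, then $\sum_x\langle T_x,R_xT_x\rangle\leq k^2r\theta$.
\end{lemma}

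\begin{proof}
Since $\|A_x\|_\infty\leq k$,
\[
\Tr(T_xR_xT_x)=t_x^2\Tr\big((S^*R_xS)(A_xS^*SA_x)\big)\leq k^2t_x^2\|S^*R_xS\|_2.
\]
The matrices $S^*R_xS$ are positive, so $\sum_x\|S^*R_xS\|_2^2\leq\|\sum_xS^*R_xS\|_2^2\leq r^2$. Moreover $\sum_xt_x^4\leq\theta^2$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Truncating the witness}

For $\delta>0$, let $\Pi_x$ be the spectral projection of $N_x$ onto $[0,\delta^2]$, and let $\Pi_x^\perp=I-\Pi_x$. Set $\omega=\sigma^2+\sum_y\E T_y^2$, so that $\omega\geq0$ and $\Tr\omega\leq3$. By the spectral theorem and Eq.~\eqref{eq:N},
\[
\int_0^\infty\delta^2\sum_x\Tr(\omega\Pi_x^\perp)\,\frac{\mathrm d\delta}\delta=\frac12\sum_x\Tr(\omega N_x)\leq\frac{3k^2}2.
\]
We can therefore fix $\delta\in[\theta^{1/4},\theta^{1/8}]$ such that
\begin{equation}\label{eq:delta}
\delta^2\sum_x\Tr(\omega\Pi_x^\perp)\leq12k^2\eta^2.
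\end{equation}
Note that $\delta$, $\sqrt\theta$ and $\sqrt\theta/\delta$ are all $O(\eta)$. Define
\[
C_x=\Pi_xB_x\Pi_x,\qquad H_x=B_x-C_x,\qquad C=\sum_xC_x,\qquad Q=\sum_{x\neq y}C_xT_y.
\]
The matrices $C_x$ and $H_x$ are again centered Hermitian functions of $f(x)$, and
\begin{equation}\label{eq:trunc}
\|B_x\Pi_x\|_\infty\leq\delta,\qquad C_x^2\leq\Pi_xB_x^2\Pi_x\leq N_x,\qquad\delta^2\Pi_x^\perp\leq N_x.
\end{equation}

\begin{lemma}\label{lem:errors}
Each of the following quantities is $O(\eta)$ in absolute value:
\begin{enumerate}
\item $\sum_x\langle C_x\sigma,H_x\sigma\rangle$ and $\sum_{x\neq y}\langle C_xT_y,H_xT_y\rangle$;
\item $\|\sum_y\E[H_yT_y]\|_2$ and $\sum_{x\neq y}\langle C_xT_y,H_yT_x\rangle$;
\item $\langle Y,XY\rangle$ for $Y\in\{C\sigma,T,Q\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with two estimates. Let $Y_x$ be functions of $f(x)$ with $Y_x^*Y_x\leq R_x$, where the $R_x$ are deterministic. By the definition of $\omega$,
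\begin{equation}\label{eq:basic1}
\sum_x\|Y_x\sigma\|^2+\sum_{x\neq y}\|Y_xT_y\|^2\leq\sum_x\Tr(\omega R_x).
\end{equation}
If $R_x=N_x$, the right-hand side is at most $3k^2$, and we also have
\begin{equation}\label{eq:basic2}
\sum_y\|Y_yT_y\|^2+\sum_{x\neq y}\|Y_yC_xT_y\|^2=O(\theta).
\end{equation}
Indeed, $C_x$ and $T_y$ are independent for $x\neq y$. The left-hand side of Eq.~\eqref{eq:basic2} is thus at most $\sum_y\langle T_y,R_y'T_y\rangle$, where $R_y'=N_y+\sum_x\E[C_xN_yC_x]$. Since $\sum_yR'_y\leq(k^2+k^4)I$, Lemma~\ref{lem:spread} applies.

(1) As $C_x=\Pi_xC_x$, we may replace $H_x$ by $Y_x=\Pi_xH_x=\Pi_xB_x\Pi_x^\perp$ in both sums. By Eq.~\eqref{eq:trunc}, $Y_x^*Y_x\leq\delta^2\Pi_x^\perp$. The claim follows from the Cauchy--Schwarz inequality, Eq.~\eqref{eq:basic1} and Eq.~\eqref{eq:delta}.

(2) By Eqs.~\eqref{eq:N} and~\eqref{eq:trunc}, $H_y=B_y\Pi_y^\perp+\Pi_y^\perp B_y\Pi_y$ is a sum of two terms of the form $\delta^{-1}Y_y^*Z_y$, with $Y_y^*Y_y\leq N_y$ and $Z_y^*Z_y\leq N_y$. For any deterministic matrix $G$ with $\|G\|_2=1$, Eqs.~\eqref{eq:N} and~\eqref{eq:basic2} give
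\[
\Big|\sum_y\langle Y_yG,Z_yT_y\rangle\Big|\leq k\Big(\sum_y\|Z_yT_y\|^2\Big)^{1/2}=O(\sqrt\theta).
\]
Similarly, Eqs.~\eqref{eq:basic1} and~\eqref{eq:basic2} give
\[
\Big|\sum_{x\neq y}\langle Y_yC_xT_y,Z_yT_x\rangle\Big|\leq\Big(\sum_{x\neq y}\|Y_yC_xT_y\|^2\Big)^{1/2}\Big(\sum_{x\neq y}\|Z_yT_x\|^2\Big)^{1/2}=O(\sqrt\theta).
\]
Both quantities in (2) are therefore $O(\sqrt\theta/\delta)$.

(3) Let $Y^{[z]}$ be the sum of the terms of $Y$ that involve the index $z$. In the three cases, it equals
\[
C_z\sigma,\qquad T_z,\qquad\sum_{y\neq z}C_zT_y+\sum_{x\neq z}C_xT_z.
\]
In the expansion of $\langle Y,B_zY\rangle$, a term vanishes unless each of its indices occurs at least twice. For $Y=C\sigma$ and $Y=T$, this forces all three indices to equal $z$. For $Y=Q$, there are five indices, so they take only two values, and both pairs contain $z$. Hence
\[
\langle Y,XY\rangle=\sum_z\langle Y^{[z]},B_zY^{[z]}\rangle.
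\]
Within each of the two sums defining $Q^{[z]}$, the terms are orthogonal, also after multiplication on the left by $B_z$. Eqs.~\eqref{eq:T} and~\eqref{eq:basic1} then give $\sum_z\|Y^{[z]}\|^2=O(1)$ in all three cases. Moreover, $(B_zC_z)^*B_zC_z\leq\delta^2N_z$ by Eq.~\eqref{eq:trunc}, so Eqs.~\eqref{eq:basic1} and~\eqref{eq:basic2} give $\sum_z\|B_zY^{[z]}\|^2=O(\delta^2+\theta)$. We conclude by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The fourth-moment argument}

\begin{proof}[Proof of Theorem~\ref{th:compatible}]
Since $X\leq I$, we have $\langle Y,XY\rangle\leq\|Y\|^2$ for every $Y$. We use this twice.

First, take $Y=\sigma+C\sigma$. Then $\|Y\|^2=1+\|C\sigma\|^2$. By parts (1) and (3) of Lemma~\ref{lem:errors},
\[
\langle Y,XY\rangle=2\Re\sum_x\langle C_x\sigma,B_x\sigma\rangle+O(\eta)=2\|C\sigma\|^2+O(\eta).
\]
Consequently,
\begin{equation}\label{eq:first}
\sum_x\|C_x\sigma\|^2=\|C\sigma\|^2\leq1+O(\eta).
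\end{equation}

Second, take $Y=\sigma+T+Q$. The three summands are orthogonal, so $\|Y\|^2=1+\|T\|^2+\|Q\|^2$. We have $\langle\sigma,X\sigma\rangle=\langle\sigma,XQ\rangle=0$, while $\langle\sigma,XT\rangle=1$ by Eq.~\eqref{eq:eigen}. Since $Q$ is orthogonal to every function of a single coordinate of $f$, parts (1) and (2) of Lemma~\ref{lem:errors} give
\[
\langle Q,XT\rangle=\Big\langle Q,\sum_{x\neq y}B_xT_y\Big\rangle=\|Q\|^2+\sum_{x\neq y}\langle C_xT_y,H_xT_y+H_yT_x\rangle=\|Q\|^2+O(\eta).
\]
Together with part (3), this shows that $\langle Y,XY\rangle=2+2\|Q\|^2+O(\eta)$. Using Eq.~\eqref{eq:T}, we obtain
\begin{equation}\label{eq:second}
1+\|Q\|^2\leq v-s+O(\eta).
\end{equation}

It remains to bound $\|Q\|$ from below. Set $F_x=\E[T_xC_x]$. By the Cauchy--Schwarz inequality and the cyclicity of the trace,
\begin{equation}\label{eq:pairings}
\|Q\|^2\geq\Re\E\Tr(Q^2)=\sum_{x\neq y}\E\Tr(C_xT_yC_xT_y)+\Re\sum_{x\neq y}\Tr(F_xF_y).
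\end{equation}
Eq.~\eqref{eq:eigen} and part (2) of Lemma~\ref{lem:errors} show that $\|\sum_xF_x-\sigma\|_2=O(\eta)$. Also, $\sum_x\|F_x\|_2^2\leq\delta^2\|T\|^2=O(\eta)$. The last term in Eq.~\eqref{eq:pairings} is therefore $\Tr\sigma^2+O(\eta)=1+O(\eta)$.

For the other term, condition on $f(x)$ and apply the lower bound in Eq.~\eqref{eq:crossing} to $A_y$ and $Z=S^*C_xS$. Since $\|Z\|_2^2=\Tr(C_x\sigma C_x\sigma)\leq\|C_x\sigma\|_2^2$, we get from Eq.~\eqref{eq:first} that
\[
\sum_{x\neq y}\E\Tr(C_xT_yC_xT_y)\geq-\sum_{x\neq y}t_y^2\|C_x\sigma\|^2\geq-s-O(\eta).
\]
Thus $\|Q\|^2\geq1-s-O(\eta)$. Inserting this into Eq.~\eqref{eq:second} gives $v\geq2-O(\eta)$, as claimed.
\end{proof}

\section{Unitaries that commute on an almost invariant subspace}\label{sec:unitaries}

We now construct the deterministic ingredient of our measurements. It is a family of unitaries which commute exactly on an almost invariant subspace, and whose average action nevertheless makes every state very mixed.

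\begin{proposition}\label{prop:unitaries}
For every $0<h<1$, there exist $n,M\geq1$, a list of unitaries $u_1,\ldots,u_M$ on $\C^n$ which is closed under taking adjoints, and a nonzero projection $\Pi$ on $\C^n$, such that:
\begin{enumerate}
\item $(u_au_b-u_bu_a)\Pi=0$ for all $a,b\in[M]$;
\item $\frac1M\sum_a|\langle\varphi,u_a\psi\rangle|^2\leq h$ for all unit vectors $\varphi,\psi\in\C^n$;
\item $\frac1M\sum_a\Tr(\Pi u_a\Pi u_a^*)\geq(1-h)\Tr\Pi$.
\end{enumerate}
\end{proposition}

The construction is inspired by Nelson's example of operators which commute on a dense domain but generate non-commuting unitary groups \cite[Section VIII.5]{RS80}, and by the spectral effect of an Aharonov--Bohm flux \cite{LW99}. We put a magnetic flux through one square of a discrete torus of side $\ell$. The flux creates a spectral gap of order at least $1/\ell^2$, whereas avoiding that square only costs $O(1/(\ell^2\log\ell))$. Taking tensor powers amplifies the discrepancy between these two scales.

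\begin{proof}
Let $L\geq1$ be an integer to be chosen, and set
\[
\ell=4L,\qquad r=\lceil\log(1/h)\rceil,\qquad N=14\ell^2r,\qquad\mathbb T=(\mathbb Z/\ell\mathbb Z)^2,\qquad\mathsf H=\{-1,0\}^2\subset\mathbb T.
\]
Let $\mathsf X,\mathsf Z$ be unitaries on $\C^3$ with $\mathsf{ZX}=\zeta\mathsf{XZ}$, where $\zeta=e^{2\pi\mathrm i/3}$. Define unitaries on $\C^{\mathbb T}\otimes\C^3$ by
\[
\mathsf U\big(|p,q\rangle\otimes\xi\big)=|p+1,q\rangle\otimes\mathsf X^{\mathbf 1(p=-1)}\xi,\qquad
\mathsf V\big(|p,q\rangle\otimes\xi\big)=|p,q+1\rangle\otimes\mathsf Z^{\mathbf 1(q=-1)}\xi.
\]
The $u_a$ are the $M=5^N$ tensor products of $N$ elements of $\mathcal A=\{I,\mathsf U,\mathsf U^*,\mathsf V,\mathsf V^*\}$. We take $\Pi$ to be the projection onto $\C^\Omega\otimes(\C^3)^{\otimes N}$, for a nonempty set $\Omega\subset(\mathbb T\setminus\mathsf H)^N$ specified below.

\smallskip
(1) The unitaries $\mathsf U^{\pm1}$ act trivially on $\xi$ unless $p\in\{-1,0\}$. Likewise, $\mathsf V^{\pm1}$ act trivially on $\xi$ unless $q\in\{-1,0\}$. So any two elements of $\mathcal A$ commute on $|p,q\rangle\otimes\C^3$ when $(p,q)\notin\mathsf H$. This proves (1) for every choice of $\Omega$.

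\smallskip
(2) Set $R=\frac15\sum_{w\in\mathcal A}w\otimes w^*$. Then
\[
\frac1M\sum_a|\langle\varphi,u_a\psi\rangle|^2=\Big\langle\varphi\otimes\psi,\frac1M\sum_a(u_a\otimes u_a^*)(\psi\otimes\varphi)\Big\rangle\leq\|R\|_\infty^N.
\]
Write $\hat{\mathsf U}=\mathsf U\otimes\mathsf U^*$ and $\hat{\mathsf V}=\mathsf V\otimes\mathsf V^*$. We have $\mathsf U^\ell=I\otimes\mathsf X$, $\mathsf V^\ell=I\otimes\mathsf Z$ and $\mathsf Z^*\mathsf X^*=\zeta\mathsf X^*\mathsf Z^*$. Hence $\hat{\mathsf V}^\ell\hat{\mathsf U}^\ell=\zeta^2\hat{\mathsf U}^\ell\hat{\mathsf V}^\ell$. For a unit vector $\xi$, let $\Delta_1=\|\hat{\mathsf U}\xi-\xi\|$ and $\Delta_2=\|\hat{\mathsf V}\xi-\xi\|$. Both $\hat{\mathsf V}^\ell\hat{\mathsf U}^\ell\xi$ and $\hat{\mathsf U}^\ell\hat{\mathsf V}^\ell\xi$ are within $\ell(\Delta_1+\Delta_2)$ of $\xi$. So $\sqrt3=|1-\zeta^2|\leq2\ell(\Delta_1+\Delta_2)$, and
\[
\langle\xi,(I-R)\xi\rangle=\frac{\Delta_1^2+\Delta_2^2}5\geq\frac3{40\ell^2}\geq\frac1{14\ell^2}.
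\]
As $R$ is Hermitian and $R\geq-\frac35I$, it follows that $\|R\|_\infty^N\leq(1-1/(14\ell^2))^N\leq e^{-r}\leq h$.

\smallskip
(3) Let $z$ be uniform on $\mathbb T^N$. Obtain $z'$ from $z$ by adding to its coordinates independent steps, each uniform on $\{(0,0),(\pm1,0),(0,\pm1)\}$. The pair $(z,z')$ is exchangeable, and (3) is equivalent to
\begin{equation}\label{eq:escape}
\P(z\in\Omega,\,z'\notin\Omega)\leq h\,\P(z\in\Omega).
\end{equation}

Let $\mathcal H_j=\sum_{i=1}^j1/i$, with $\mathcal H_0=0$. For $y\in\mathbb T$ at sup-distance $j$ from $\mathsf H$, set $\chi(y)=\mathcal H_{\min(j,L)}/\mathcal H_L$. For $j\in[L]$, the points at distance less than $j$ from $\mathsf H$ form a square of side $2j$, which $8j$ nearest-neighbor edges leave. Therefore
\[
\sum_{\text{edges }\{y,y'\}}(\chi(y)-\chi(y'))^2=\sum_{j=1}^L\frac{8j}{j^2\mathcal H_L^2}=\frac8{\mathcal H_L},\qquad\sum_y\chi(y)^2\geq\ell^2-(2L)^2=\frac{3\ell^2}4.
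\]
For a single coordinate, this gives
\[
\E[\chi(z_1)\chi(z_1')]=\E\chi(z_1)^2-\frac8{5\ell^2\mathcal H_L}\geq\Big(1-\frac3{\ell^2\mathcal H_L}\Big)\E\chi(z_1)^2.
\]
So $F=\chi^{\otimes N}$ satisfies $\E[F(z)F(z')]\geq(1-\kappa)\E F(z)^2$, where $\kappa=3N/(\ell^2\mathcal H_L)=42r/\mathcal H_L$. We choose $L$ so large that $\kappa\leq h^2/2$.

We finish with the level-set argument from the proof of Cheeger's inequality. By exchangeability and the Cauchy--Schwarz inequality,
\[
\E\big(F(z)^2-F(z')^2\big)_+\leq\frac12\Big(\E\big(F(z)-F(z')\big)^2\;\E\big(F(z)+F(z')\big)^2\Big)^{1/2}\leq\sqrt{2\kappa}\,\E F(z)^2\leq h\,\E F(z)^2.
\]
For $0<\lambda<1$, the set $\Omega_\lambda=\{F^2>\lambda\}$ is nonempty and contained in $(\mathbb T\setminus\mathsf H)^N$. The last inequality reads
\[
\int_0^1\P(z\in\Omega_\lambda,\,z'\notin\Omega_\lambda)\,\mathrm d\lambda\leq h\int_0^1\P(z\in\Omega_\lambda)\,\mathrm d\lambda.
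\]
Hence some $\Omega=\Omega_\lambda$ satisfies Eq.~\eqref{eq:escape}.
\end{proof}

\section{Incompatibility above the threshold}\label{sec:incompatible}

\subsection{General facts: monogamy of entanglement}

A system of fixed dimension is almost unentangled with most of a large number of other systems. We need the following version of this principle, which is in the spirit of the product-state approximations of Brand\~ao and Harrow \cite{BH16}. It is important that the error does not depend on $D$. If $X$ acts on $\C^n\otimes\C^D$, we write $X^{(j)}$ for the operator on $\C^n\otimes(\C^D)^{\otimes m}$ which acts as $X$ on $\C^n$ and the $j$-th copy of $\C^D$.

\begin{lemma}\label{lem:monogamy}
Let $X_1,\ldots,X_m$ be Hermitian operators on $\C^n\otimes\C^D$ and let $\beta>0$. Suppose that $\|X_j(\psi\otimes\varphi)\|^2\leq\beta$ for all $j\in[m]$ and all unit vectors $\psi,\varphi$. Then
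\[
\sum_{j\in[m]}\big(X_j^{(j)}\big)^2\leq\beta\big(m+n^2\sqrt m\big)I.
\]
\end{lemma}

\begin{proof}
Let $G_1,\ldots,G_{n^2}$ be the orthonormal basis of Hermitian matrices formed by $e_{pp}$, $(e_{pq}+e_{qp})/\sqrt2$ and $\mathrm i(e_{pq}-e_{qp})/\sqrt2$, where $p<q$ and the $e_{pq}$ are the matrix units. Write $X_j^2=\sum_rG_r\otimes F_{jr}$ with $F_{jr}$ Hermitian. The positive and negative parts of $G_r$ have trace at most $1$, and the expectation of $X_j^2$ in a product state lies in $[0,\beta]$. Hence $\|F_{jr}\|_\infty\leq\beta$. For $z=(r,\pm)$, set
\[
\Lambda_{j,z}=\frac1{2n^2}\Big(I\pm\frac{F_{jr}}\beta\Big)\qquad\text{and}\qquad Y_z=\pm n^2\beta G_r.
\]
Then $(\Lambda_{j,z})_z$ is a POVM on $\C^D$ and $X_j^2=\sum_zY_z\otimes\Lambda_{j,z}$. It follows that
\[
\sum_j\big(X_j^{(j)}\big)^2\leq I\otimes\sum_{z_1,\ldots,z_m}\lambda_{\max}\Big(\sum_jY_{z_j}\Big)\,\Lambda_{1,z_1}\otimes\cdots\otimes\Lambda_{m,z_m}.
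\]
It thus suffices to bound $\E\lambda_{\max}(\sum_jY_{z_j})$, where $z_1,\ldots,z_m$ are the outcomes of these POVMs on an arbitrary state of $(\C^D)^{\otimes m}$.

Given $z_1,\ldots,z_{j-1}$, the $j$-th system is in some state $\omega_j$. So
\[
\bar Y_j:=\E[Y_{z_j}\mid z_1,\ldots,z_{j-1}]=\Tr_{\C^D}\big(X_j^2(I\otimes\omega_j)\big)\leq\beta I.
\]
The martingale differences $Y_{z_j}-\bar Y_j$ are orthogonal and satisfy $\E\|Y_{z_j}-\bar Y_j\|_2^2\leq n^4\beta^2$. Therefore
\[
\E\lambda_{\max}\Big(\sum_jY_{z_j}\Big)\leq m\beta+\E\Big\|\sum_j(Y_{z_j}-\bar Y_j)\Big\|_2\leq m\beta+\sqrt m\,n^2\beta.\qedhere
\]
\end{proof}

\subsection{A model of random projective measurements}\label{sec:model}

Fix $k\geq2$ and $0<\epsilon<1$. Choose $0<\alpha<1/4$, and then $0<h\leq\alpha$, so small that
\begin{equation}\label{eq:parameters}
2\Big(\frac{1+\alpha}{1-2\alpha}\Big)^4<2+\epsilon\qquad\text{and}\qquad\frac{c_0\alpha^2}{8kh}\geq1+\log(2k)+4\log\frac3\alpha.
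\end{equation}
Let $n$, $M$, $u_a$ and $\Pi$ be given by Proposition~\ref{prop:unitaries}, and set
\[
m=\Big\lceil\frac{n^4}{\alpha^2}\Big\rceil\qquad\text{and}\qquad\theta=\sqrt{\frac\alpha{kmM}}.
\]
All these objects depend only on $k$ and $\epsilon$.

Now let $2\leq k_x\leq k$ and $0\leq t_x\leq\theta$ be such that $v\geq2+\epsilon$. Each weight $v_x$ is at most $\alpha/(mM)$, and in particular $g\geq2$. Distribute the indices $x\in[g]$ among bins labeled by $[m]\times[M]$, placing each in turn in a bin of currently smallest weight. If $(j(x),a(x))$ is the bin of $x$, then
\begin{equation}\label{eq:bins}
\sum_{x:\,j(x)=j,\ a(x)=a}v_x\leq\frac v{mM}+\max_xv_x\leq\frac{(1+\alpha)v}{mM}\qquad\forall j\in[m],\ a\in[M].
\end{equation}

Set $D=k!\,mng$. For each $x$, label an orthonormal basis of $\C^D$ as $|p,q,r\rangle$, where $p,q\in[k_x]$ are distinct and $r\in[D/(k_x(k_x-1))]$. For $i\in[k_x]$, let
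\[
c_{i|x}=\sum_{p<q}\sum_r(\delta_{ip}-\delta_{iq})\,|p,q,r\rangle\langle q,p,r|.
\]
Then $c_{i|x}^2=0$, $\Tr c_{i|x}=0$, $\|c_{i|x}\|_\infty=1$ and $\sum_ic_{i|x}=0$. Moreover, $c_{i|x}c_{i|x}^*+c_{i|x}^*c_{i|x}$ is the projection onto the span of the basis vectors with $i\in\{p,q\}$. These projections have trace $2D/k_x$, and their sum over $i$ is $2I$.

Let $U_1,\ldots,U_g$ be independent Haar-distributed unitaries on $\C^D$, and define Hermitian operators on $\C^n\otimes\C^D$ by
\[
w_{i|x}=u_{a(x)}\otimes U_xc_{i|x}U_x^*+u_{a(x)}^*\otimes U_xc_{i|x}^*U_x^*.
\]
By the above, $w_{i|x}^2=I\otimes U_x(c_{i|x}c_{i|x}^*+c_{i|x}^*c_{i|x})U_x^*$ is a projection, and
\begin{equation}\label{eq:w}
\sum_iw_{i|x}=0,\qquad\sum_iw_{i|x}^2=2I,\qquad\E w_{i|x}=0,\qquad\E w_{i|x}^2=\frac2{k_x}I.
\end{equation}

Finally, let $\gamma_1,\ldots,\gamma_m$ be pairwise anticommuting traceless Hermitian unitaries on $\C^{2^m}$. On the space $\C^{2^m}\otimes\C^n\otimes(\C^D)^{\otimes m}$, set
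\begin{equation}\label{eq:model}
\hat w_{i|x}=\gamma_{j(x)}\otimes w_{i|x}^{(j(x))}\qquad\text{and}\qquad P_{i|x}=\frac{\hat w_{i|x}^2+\hat w_{i|x}}2.
\end{equation}
The spectrum of $\hat w_{i|x}$ lies in $\{-1,0,1\}$, so $P_{i|x}$ is a projection. By Eq.~\eqref{eq:w}, $\sum_iP_{i|x}=I$. We have thus defined $g$ independent random projective measurements in dimension
\begin{equation}\label{eq:dimension}
d_0=2^mn\,(k!\,mng)^m.
\end{equation}

\subsection{Incompatibility of the model}

For $j\in[m]$ and $f\in\mathcal F$, set
\[
X_j(f)=\sum_{x:\,j(x)=j}k_xt_x\,w_{f(x)|x}\qquad\text{and}\qquad b=\sqrt{\frac{2(1+\alpha)v}m}.
\]
We first bound these operators on product vectors. As in \cite{BLN25}, we combine concentration of measure with a net argument. Property (2) of Proposition~\ref{prop:unitaries} makes the fluctuations so small that the union bound does not affect the leading constant.

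\begin{proposition}\label{prop:product}
With probability at least $1-e^{-D}$, for all $j\in[m]$, all $f\in\mathcal F$ and all unit vectors $\psi\in\C^n$, $\varphi\in\C^D$,
\[
\|X_j(f)(\psi\otimes\varphi)\|\leq\frac{1+\alpha}{1-2\alpha}\,b.
\]
\end{proposition}

\begin{proof}
Fix $j,f,\psi,\varphi$ and let $\Phi=\|X_j(f)(\psi\otimes\varphi)\|$. In this proof, sums over $x$ are restricted to $j(x)=j$. By independence and Eqs.~\eqref{eq:w} and~\eqref{eq:bins},
\[
(\E\Phi)^2\leq\E\Phi^2=\sum_xk_x^2t_x^2\,\frac2{k_x}=2\sum_xv_x\leq b^2.
\]

We next bound the Lipschitz constant of $\Phi$. For every unit vector $\psi'\in\C^n$, Eq.~\eqref{eq:bins} and property (2) of Proposition~\ref{prop:unitaries} give
\[
\sum_xk_x^2t_x^2\,|\langle\psi',u_{a(x)}\psi\rangle|^2\leq\frac{k(1+\alpha)v}{mM}\sum_a|\langle\psi',u_a\psi\rangle|^2\leq\frac{khb^2}2.
\]
So the matrix with columns $k_xt_xu_{a(x)}\psi$ has operator norm at most $b\sqrt{kh/2}$. For any vectors $\xi_x\in\C^D$, this implies
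\[
\Big\|\sum_xk_xt_x\,u_{a(x)}\psi\otimes\xi_x\Big\|\leq b\sqrt{\frac{kh}2}\,\Big(\sum_x\|\xi_x\|^2\Big)^{1/2}.
\]
The same holds with $u_{a(x)}^*$ in place of $u_{a(x)}$. Also, $\|(UcU^*-U'cU'^*)\varphi\|\leq2\|U-U'\|_2$ whenever $\|c\|_\infty\leq1$. Hence $\Phi$ is $b\sqrt{8kh}$-Lipschitz, and Eq.~\eqref{eq:concentration} gives
\[
\P\big(\Phi>(1+\alpha)b\big)\leq\exp\Big(-\frac{c_0\alpha^2D}{8kh}\Big).
\]

Now let $\psi$ and $\varphi$ range over $\alpha$-nets of their unit spheres. Since $D\geq\max(m,n,g)$, the number of choices of $(j,f,\psi,\varphi)$ is at most
\[
mk^g(3/\alpha)^{2n+2D}\leq(2k)^D(3/\alpha)^{4D}.
\]
By Eq.~\eqref{eq:parameters}, with probability at least $1-e^{-D}$, we have $\Phi\leq(1+\alpha)b$ for all of them. On this event, bilinearity in $(\psi,\varphi)$ shows that the maximum $\Phi_*$ of $\Phi$ over all unit vectors satisfies $\Phi_*\leq(1+\alpha)b+2\alpha\Phi_*$. This is the claim.
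\end{proof}

\begin{theorem}\label{th:incompatible}
In the setting of Section~\ref{sec:model}, let $P$ be the family of projective measurements in Eq.~\eqref{eq:model}. Then $P^{(\bt)}$ is incompatible with probability at least $1-e^{-D}$.
\end{theorem}

\begin{proof}
We work on the event of Proposition~\ref{prop:product}. Let $\hat\Pi=I\otimes\Pi\otimes I$ and define
\[
W_{i|x}=k_xt_x\,\hat\Pi\,\hat w_{i|x}\,\hat\Pi,\qquad\rho=\lambda\hat\Pi,\qquad\lambda=\frac{(1+\alpha)^2}{1-2\alpha}\sqrt{2v}.
\]
We check the three conditions in Eq.~\eqref{eq:witness}. The first follows from Eq.~\eqref{eq:w}.

For the second, fix $f$, write $Y_j=X_j(f)^{(j)}$ and set $\Gamma=\sum_j\gamma_j\otimes Y_j$. Then $\sum_xW_{f(x)|x}=\hat\Pi\Gamma\hat\Pi$, and
\[
\Gamma^2=I\otimes\sum_jY_j^2+\sum_{j<j'}\gamma_j\gamma_{j'}\otimes[Y_j,Y_{j'}].
\]
The operators $Y_j$ and $Y_{j'}$ act on different copies of $\C^D$. Their commutator is therefore a sum of terms of the form $[u_a,u_{a'}]\otimes Z$, where we use that the list of the $u_a$ is closed under adjoints. By property (1) of Proposition~\ref{prop:unitaries}, the sum over $j<j'$ vanishes on the range of $\hat\Pi$. On the other hand, Lemma~\ref{lem:monogamy} and the inequality $n^2\sqrt m\leq\alpha m$ give
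\[
\sum_jY_j^2\leq(1+\alpha)\,m\,\Big(\frac{1+\alpha}{1-2\alpha}\Big)^2b^2\,I=\lambda^2I.
\]
Thus $\|\Gamma\hat\Pi\|_\infty\leq\lambda$, which implies $\hat\Pi\Gamma\hat\Pi\leq\rho$.

For the third condition, set $\pi_a=\Tr(\Pi u_a\Pi u_a^*)/\Tr\Pi\in[0,1]$. We have $\Tr(\hat\Pi\hat w_{i|x}\hat\Pi\hat w_{i|x}^2)=0$, because $\gamma_{j(x)}$ is traceless. Since $c_{i|x}^2=0$ and $\Tr(c_{i|x}c_{i|x}^*+c_{i|x}^*c_{i|x})=2D/k_x$, we also have
\[
\Tr\big(\hat\Pi\hat w_{i|x}\hat\Pi\hat w_{i|x}\big)=\frac{2\pi_{a(x)}}{k_x}\Tr\hat\Pi.
\]
Hence $t_x\sum_i\Tr(W_{i|x}P_{i|x})=v_x\pi_{a(x)}\Tr\hat\Pi$. By Eq.~\eqref{eq:bins} and property (3) of Proposition~\ref{prop:unitaries},
\[
\sum_xv_x(1-\pi_{a(x)})\leq\frac{(1+\alpha)v}M\sum_a(1-\pi_a)\leq(1+\alpha)hv\leq2\alpha v.
\]
It follows that
\[
\sum_xt_x\sum_i\Tr(W_{i|x}P_{i|x})\geq(1-2\alpha)\,v\Tr\hat\Pi>\lambda\Tr\hat\Pi=\Tr\rho.
\]
The strict inequality is equivalent to $v>2\big((1+\alpha)/(1-2\alpha)\big)^4$, which holds by Eq.~\eqref{eq:parameters}. We conclude by Lemma~\ref{lem:witness}.
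\end{proof}

Since $g\geq2$, the dimension in Eq.~\eqref{eq:dimension} is at most $g^K$ for some $K$ depending only on $k$ and $\epsilon$. To pass to any dimension $d\geq d_0$, add the projection onto the new directions to each $P_{1|x}$ and extend $W$ and $\rho$ by zero. This proves part (2) of Theorem~\ref{th:region}. Decreasing $\theta$ if necessary, part (1) holds as well by Theorem~\ref{th:compatible}.

\subsection{Comparison to previous work}\label{sec:comparison}

Let all measurements have the same fixed number $k\geq3$ of outcomes, and let $g\to\infty$.

The general lower bounds collected in \cite[Section 2.2]{BLN25} only give $1/g$ as $d\to\infty$. Sum-of-squares joint measurements, which were developed into a hierarchy by Designolle \cite{Des26}, do better. For projective measurements, the simplest one is
\[
J_f=\frac1{2k^g}\Big(I+\beta\sum_x\big(kP_{f(x)|x}-I\big)\Big)^2,\qquad\beta=\frac1{\sqrt{(k-1)g}}.
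\]
Its marginals have visibility $\beta+(k-2)\beta^2/2$. With Naimark dilation, this gives the lower value in Eq.~\eqref{eq:window}. Theorem~\ref{th:compatible} shows that this value is not optimal.

The upper value $1$ in Eq.~\eqref{eq:window} comes from anticommuting observables, padded with zero effects. The upper value $2/\sqrt{k-1}$ comes from Haar-random projective measurements with effects of equal rank. It follows from the colinear witness computation in \cite[Section 6]{BLN25}, with parameter $c=1$. Our witness is not colinear to the measurement, as it omits the term $\hat w_{i|x}^2$ in Eq.~\eqref{eq:model}.

Finally, consider the $g$-fold unbiased measurements of \cite{DF26}. Suppose that they exist and admit the joint measurement of \cite[Theorem 8]{DF26}. Their compatibility degree is then $(k\lambda/g-1)/(k-1)$, where $\lambda$ is the largest root of $(1-k^{-1}\partial_z)^gz^k$. This is asymptotic to $h_k/((k-1)\sqrt g)$, where $h_k$ is the largest root of the probabilists' Hermite polynomial of degree $k$. The second and fourth power sums of the Hermite roots are $k(k-1)$ and $k(k-1)(2k-3)$, so
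\[
\frac{h_k^2}{(k-1)^2}\geq\frac{2k-3}{(k-1)^2}>\frac2k.
\]
For large $g$, such measurements would therefore tolerate less white noise than ours. This does not conflict with \cite[Conjecture 10]{DF26}, which concerns the generalized robustness, a different noise model.

\section{Conclusion and outlook}\label{sec:outlook}

For many measurements with a bounded number of outcomes and small visibilities, we have shown that compatibility in the worst case is governed by the single quantity $\sum_xk_xt_x^2$, with threshold $2$. In keeping with the approach of \cite{BLN25}, the threshold is approached by a random construction. The randomness is, however, combined with a deterministic family of unitaries which commute only on a subspace. Several questions remain open.

\begin{itemize}
\item Does $\sum_xk_xt_x^2\leq2$ guarantee compatibility for all $g$, with no error term? This is true for dichotomic measurements \cite{BN18}, but our argument only gives it asymptotically.
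\item What happens when the number of outcomes is comparable to $g$? The formula must change, since the general lower bound $1/g$ exceeds $\sqrt{2/(kg)}$ for $k>2g$.
\item Our proof of compatibility is by duality. Is there an explicit joint measurement that reaches the threshold?
\item The exponent $K$ that we obtain is very large. Must it tend to infinity as $\epsilon\to0$, or is a dimension linear in $g$ sufficient for each fixed $k$ and $\epsilon$?
\end{itemize}

\end{document}
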